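# USEFUL BECAUSE IT GENERATES BADLY: HUB-FREE TEACHERS FOR SPARSE TRANSPORT IN ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-Aligned Sparse Sinkhorn (MASS) couples noise to data on the graph that joins each output of a teacher model to its $k$ nearest data points. Its existing guarantee is low-dimensional and concerns only the target marginal. We show that every atomless data distribution, in every dimension, has a teacher for which $k=O(\log N)$ suffices. This teacher outputs a data sample plus isotropic noise of an explicit adaptive amplitude. A reflection identity shows that such queries create no hubs, and every teacher has expected graph defect at most $9/k$ plus its KL divergence from this query law. With a suitable alignment to the source noise, the same graph carries a plan that achieves a universal constant fraction of the gain of global optimal transport, up to an additive error of $O(N^{-1/40})$ times the standard deviation of the data. Good generators cannot do this. When $d\gg\log N$, an exact generator needs $k=N^{1/3+o(1)}$ on Gaussian data. On a mixture of two Gaussians, every teacher that works with $k\le N/3$ is farther from the data in $W_2$ than the generator that always outputs zero.

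## 1 INTRODUCTION

Flow matching benefits from transport-aware couplings, but global optimal transport (OT) on $N$ samples involves $N^2$ pairs. MASS (Anonymous, 2027) keeps $kN$ of them. It sends each noise sample through a partially trained teacher, retrieves the $k$ nearest data points, and reweights the resulting edges. On CIFAR-10 this works with teachers whose samples are still poor.

The theory given for MASS does not reach that setting. It assumes that teacher and data have Lipschitz densities, bounded above and below, on a common manifold, and its constants depend on the dimension. It does not compare the sparse plan with global OT. Its authors also report an effect that their bound does not predict: on image features, adding heavy noise to the queries makes the graph more balanced.

This leaves two questions. Can a nearest-neighbor graph of small degree have a nearly correct marginal and compete with global OT in high dimension? If so, what should the teacher output? We answer both, with the following contributions.

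- **An exact balance identity.** Grow a ball from a random data point in a random direction until it has mass $a$. Every point of space is then covered with probability exactly $a$, whatever the distribution and the dimension. The centers of these balls define a hub-free query law.
- **A dimension-free marginal certificate.** The expected graph defect of any teacher is at most its KL divergence from the hub-free law plus $9/k$. No density, manifold, or moment assumption is needed.
- **A universal comparison with global OT.** Some teacher with this output law yields a graph of logarithmic degree that retains a constant fraction of the gain of the dense problem.
- **A separation between generating and teaching.** In high dimension an exact generator can require linear degree, and good teachers can be forced to be very poor generators.

## 2 BACKGROUND

### 2.1 The MASS graph

Let $\gamma=N(0,I_d)$ and let $p$ be the data distribution. Draw independent samples $X_1,\dots,X_N\sim\gamma$ and $Y_1,\dots,Y_N\sim p$. A *teacher* is a Borel map $\hat T:\mathbb R^d\to\mathbb R^d$, fixed before the samples are drawn, with output law $\hat p=\hat T_\#\gamma$. The graph $\mathcal G_k$ joins $i$ to the $k$ data points nearest to the *query* $\hat T(X_i)$.

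Let $\mathcal F_k$ be the set of nonnegative matrices supported on $\mathcal G_k$ with row sums $1/N$, and let $\mathbf b$ be the uniform probability vector. Following Anonymous (2027), the *graph defect* is
$$\epsilon_k=\min_{T\in\mathcal F_k}D_{\rm KL}(T^\top\mathbf 1\,\|\,\mathbf b).$$
The marginal error of the MASS solver tends to $\epsilon_k$ as its penalty grows (their Theorem A.4). If the graph reaches only a fraction $\rho$ of the data, then $\epsilon_k\ge\log(1/\rho)$.

### 2.2 Transport gain

In high dimension even independent pairing can have quadratic cost within a factor $1+o(1)$ of the empirical optimum. The informative quantity is therefore the saving over independent pairing. Define
$$\operatorname{gain}(T)=\sum_{i,j}T_{ij}\langle X_i,Y_j\rangle,\qquad \mathrm{OPT}_N=\mathbb E\max_{\pi\in S_N}\frac1N\sum_i\langle X_i,Y_{\pi(i)}\rangle .$$
For a plan with uniform marginals, the expected saving in quadratic cost is twice the expected gain. Global OT saves $2\,\mathrm{OPT}_N$.

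## 3 HUB-FREE TEACHERS

### 3.1 Why an Accurate Teacher Is Not Enough

A query $x$ ranks data points by $2\langle x,y\rangle-\|y\|^2$. When $x$ is a realistic sample in high dimension, the second term can fluctuate at least as much as the first. Points of small norm then become hubs, and many other points are never retrieved. No reweighting can recover them.

**Theorem 3.1** (informal; Theorems A.11 and A.12)**.** *Let $\log N=o(d)$.*

*(i) For $p=\frac12N(0,I)+\frac12N(0,4I)$, every teacher with $W_2(\hat p,p)\le d/(40\sqrt{\log N})$ has $\epsilon_k\ge1/4$ for all $k\le N/3$.*

*(ii) For $p=N(0,I)$ and $\hat p=N(0,\lambda^2I)$, the defect passes from $\infty$ to $0$ at $k=N^{1/(1+2\lambda^2)+o(1)}$.*

The generator that always outputs zero has $W_2$ error only $\sqrt{5d/2}$ in (i). In (ii), an exact generator has exponent $1/3$, and inflating its outputs lowers the exponent.

### 3.2 Construction

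Draw $Y\sim p$ and $G\sim\gamma$ independently. The balls with center $Y+\sigma G$ and radius $\sigma\|G\|$ all pass through $Y$ and increase with $\sigma$. Let $\sigma_a$ be the largest $\sigma$ for which the ball has $p$-mass at most $a$. The *hub-free law* is
$$q_a=\operatorname{Law}\big(Y+\sigma_aG\ \big|\ \sigma_a<\infty\big).$$
Thus noise is added to a sample until the sample is about to leave the query's neighborhood. If $\sigma_a=\infty$, the family continues through a half-space to complements of balls, and one of these has mass $a$.

**Theorem 3.2** (informal; Theorem A.2)**.** *The resulting random set of mass $a$ contains each point of $\mathbb R^d$ with probability exactly $a$. It is a ball with probability exactly $1-a$.*

The reason is a symmetry. A sphere through $y$ and $z$ can be grown from either point, and the two directions of growth are mirror images. So the mass swept out before $z$ is reached from $y$ has the same law as the mass swept out before $y$ is reached from $z$.

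On a finite dataset, each attempt to draw a query takes one pass over the data.

**Algorithm 1** Hub-free query

> **Input:** distinct points $y_1,\dots,y_N$, neighborhood size $k\ge2$
> **repeat**
> &emsp;draw $I$ uniformly from $\{1,\dots,N\}$ and $G\sim\gamma$
> &emsp;$s_j\leftarrow 2\langle G,y_j-y_I\rangle/\|y_j-y_I\|^2$ for $j\ne I$, and $s_I\leftarrow+\infty$
> &emsp;$S\leftarrow$ the $k$-th largest score
> **until** $S>0$
> **Return:** $y_I+G/S$

The same scores give a coupling of fresh Gaussian noise with the dataset that has exact marginals and needs no solver (Corollary A.3).

### 3.3 Marginal and Transport Quality

Let $12\log N\le k\le\sqrt N$ and $\alpha=k/(2N)$.

**Theorem 3.3** (informal; Theorem A.5)**.** *For every atomless $p$ and every teacher,*
$$\mathbb E\,\epsilon_k\le D_{\rm KL}(\hat p\,\|\,q_\alpha)+9/k .$$

By Theorem 3.1, the statement is false if $q_\alpha$ is replaced by $p$. Our main theorem adds that balance is compatible with transport quality.

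**Theorem 3.4** (informal; Theorem A.9)**.** *There are universal constants $c,C>0$ with the following property. Every atomless $p$ with total variance $V<\infty$ has a teacher with output law $q_\alpha$ whose graph carries a plan $T^\circ$ with*
$$\mathbb E\,D_{\rm KL}(T^{\circ\top}\mathbf 1\|\mathbf b)\le 9/k,\qquad \mathbb E\operatorname{gain}(T^\circ)\ge c\,\mathrm{OPT}_N-CN^{-1/40}\sqrt V .$$

The proof is a dichotomy. If the random balls hold data close to their anchor $Y$, a good coupling with $Y$ remains good after retrieval. Otherwise the retrieved points must lie far along the direction $G$, and $G$ itself can serve as the source noise.

Some guidance from the source is necessary. Suppose each row has $k$ candidates chosen independently of the sources, as with random supports or minibatches of size $k$. Then the expected gain is at most $\sqrt{2\log k}\;\mathbb E\max_j\|Y_j\|$. For standard Gaussian data with $\log N=o(d)$, greedy matching and Sudakov's inequality give $\mathrm{OPT}_N\gtrsim\sqrt{d\log N}$. Such supports therefore need $k=N^{\Omega(1)}$ to retain a constant fraction.

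**Remark 3.5 (Scope).** The law $q_\alpha$ and the constant in Theorem 3.3 are explicit. Theorem 3.4 is an existence result. Its teacher depends on $p$, $N$ and $k$, but not on the samples, and we do not show that standard training finds it. Its constants are not optimized.

## 4 COMPARISON WITH REPORTED MEASUREMENTS

We ran no experiments, but two measurements of Anonymous (2027) can be set beside these results.

At $N=50{,}000$ and $k=200$, their CIFAR-10 graph reaches $92.4\%$ of the data (their Table 4), so its defect is at least $0.079$. At the same $N$ and $k$, Theorem 3.3 bounds the expected defect of a hub-free teacher by $0.045$. Algorithm 1, which sees the dataset, has expected defect below $0.009$ on any set of distinct points.

They also find that noisy queries give a lower defect than clean ones (their Figure 6b). Theorem 3.1(ii) proves this effect for Gaussian data: adding noise of variance $\sigma^2$ lowers the exponent from $1/3$ to $1/(3+2\sigma^2)$. Neither comparison concerns the FID of a retrained model.

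## 5 RELATED WORK

**Couplings for flow matching.** Minibatch OT was brought to flow matching by Pooladian et al. (2023) and Tong et al. (2024). Boïté et al. (2026) prove large-batch rates for a fixed target. Semidiscrete couplings (Mousavi-Hosseini et al., 2025) first fit a potential on the whole dataset. Kamenetsky (2026) and Xia et al. (2026) certify sparse solutions after computing them. The graph, its defect, and the question of a dimension-free guarantee come from Anonymous (2027).

**Hubness.** Stone's lemma (Stone, 1977) bounds nearest-neighbor in-degrees with a constant exponential in $d$. Radovanović et al. (2010) documented hubs in high-dimensional data. Common remedies adjust the dissimilarity; see Salvy et al. (2026) for generative evaluation. Theorem 3.2 keeps Euclidean search, changes the query law, and obtains the constant $1/(1-a)$.

**Spheres through data points.** The closest antecedent of our identity that we know is the angle condition for inscribed polyhedra (Steinitz, 1928; Rivin, 1996). It gives symmetric edge weights with the same sum at every vertex, and corresponds to $d=k=2$ in our finite identity. Edelsbrunner et al. (2024) prove a different exact covering law, for simplices whose circumspheres enclose $k$ points.

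**Information-constrained transport.** Gaussian correlation under a mutual information constraint is studied by Bai et al. (2023), Liu (2026), and in arXiv:2612.49174. Our benchmark $\Gamma$ is of a similar kind, but we must realize it with nearest-neighbor balls. The change of measure in Lemma A.7 is the information-spectrum converse of Verdú and Han (1994), applied to lists.

## 6 CONCLUSION

Nearest-neighbor graphs of logarithmic degree support nearly balanced plans with a constant fraction of the global OT gain, in any dimension. The output law that achieves this is a calibrated noising of the data, and the data law itself can fail badly. Two questions remain open: the best constant in Theorem 3.4, and whether training a teacher toward $q_\alpha$ improves retraining in practice.

## A THEORETICAL ANALYSIS

### A.1 Setup and Notation

Throughout, $p$ is a Borel probability measure on $\mathbb R^d$ without atoms, and $Y\sim p$, $G\sim\gamma$ are independent. The letters $c,C$ denote positive universal constants that may change between occurrences. Nearest-neighbor ties are broken arbitrarily.

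**Scores.** Put
$$s_{y,g}(z)=\frac{2\langle g,z-y\rangle}{\|z-y\|^2}\quad(z\ne y),\qquad s_{y,g}(y)=+\infty .$$
Writing $\bar B$ for closed balls, we have for $\sigma>0$
$$\{z:s_{y,g}(z)\ge1/\sigma\}=\bar B(y+\sigma g,\ \sigma\|g\|).\tag{1}$$
The map $z\mapsto(z-y)/\|z-y\|^2$ is injective, so two distinct points have equal scores only for a $\gamma$-null set of $g$. By Fubini, for every $y$ and almost every $g$, the law of $s_{y,g}$ under $p$ has no atoms. Likewise, the law of $\langle g,\cdot\rangle$ under $p$ has no atoms for almost every $g$.

**Tiles.** For $a\in(0,1)$ define
$$S_a(y,g)=\inf\{t:p(s_{y,g}\ge t)\le a\},\qquad H_a(y,g)=\{z:s_{y,g}(z)\ge S_a(y,g)\}.$$
For $z\ne y$ let $K(y,g,z)=\{w:s_{y,g}(w)\ge s_{y,g}(z)\}$. For every $y$ and almost every $g$, continuity of the score distribution gives
$$p(H_a(y,g))=a,\qquad z\in H_a(y,g)\iff p(K(y,g,z))\le a.\tag{2}$$
Set $\sigma_a=1/S_a(Y,G)$ if $S_a(Y,G)>0$, and $\sigma_a=\infty$ otherwise. This agrees with Section 3.2.

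**Neighborhoods.** Let
$$\mathcal B_a(x)=\{z:p(\bar B(x,\|z-x\|))\le a\}.$$
This is an open or closed ball centered at $x$. It is an increasing union of balls of mass at most $a$, so $p(\mathcal B_a(x))\le a$.

### A.2 The Balance Identity

**Lemma A.1.** *Fix $y\ne z$, and let $g'$ be the reflection of $g$ in the hyperplane $(z-y)^\perp$. Then $s_{y,g}(z)=s_{z,g'}(y)$ and $K(y,g,z)=K(z,g',y)$.*

*Proof.* Let $s=s_{y,g}(z)$, so that $g'=g-s(z-y)$. We have $K(y,g,z)=\{P\ge0\}$, where
$$P(w)=2\langle g,w-y\rangle-s\|w-y\|^2 .$$
Since $P(z)=0$ and $\nabla P(z)=2g'$, expansion at $z$ gives
$$P(w)=2\langle g',w-z\rangle-s\|w-z\|^2.$$
Now $P(y)=0$ yields $s_{z,g'}(y)=s$, and hence $\{P\ge0\}=K(z,g',y)$. □

**Theorem A.2.** *For every $a\in(0,1)$ and every $z\in\mathbb R^d$,*
$$\Pr\big(z\in H_a(Y,G)\big)=a,\qquad \Pr(\sigma_a<\infty\mid G)=1-a\quad\text{a.s.}$$
*If $Q\sim q_a$, then $p(\mathcal B_a(Q))=a$ almost surely, and*
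$$\Pr\big(z\in\mathcal B_a(Q)\big)\le \frac a{1-a}\quad\text{for $p$-almost every }z.\tag{3}$$

*Proof.* Almost surely $Y\ne z$. Given $Y$, the reflection in Lemma A.1 preserves $\gamma$. Therefore, by (2),
$$\Pr(z\in H_a(Y,G))=\Pr\big(p(K(Y,G,z))\le a\big)=\Pr\big(p(K(z,G,Y))\le a\big)=\mathbb E\,p(H_a(z,G))=a .$$

Next, $S_a(Y,G)>0$ exactly when $p\{w:\langle G,w\rangle\ge\langle G,Y\rangle\}>a$. Given $G$, this mass is uniform on $[0,1]$, which proves the second identity.

Finally, suppose $\sigma_a<\infty$. By (1), $H_a(Y,G)$ is a closed ball of mass $a$ centered at $Q=Y+\sigma_aG$. It is contained in $\mathcal B_a(Q)$, so the two sets differ by a $p$-null set. Conditioning on an event of probability $1-a$ and applying Fubini gives (3). □

**Corollary A.3.** *Let $y_1,\dots,y_N$ be distinct points and let $2\le k\le N$.*

*(i) Each $y_j$ is among the $k$ nearest neighbors of the output of Algorithm 1 with probability at most $k/(N-k+1)$. The graph of $N$ independent outputs satisfies*
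$$\mathbb E\,\epsilon_k\le\frac1k+\frac{k-1}{N-k+1}.$$

*(ii) Draw $I$ and $G$ once. Let $J$ maximize $s_{y_I,G}(y_j)$ over $j\ne I$ if the maximum is positive, and let $J=I$ otherwise. Then $J$ is exactly uniform. If $\kappa$ is the ratio of the largest to the smallest pairwise distance, then $\mathbb E\langle G,y_J\rangle$ is at least $\kappa^{-2}$ times its maximum over all couplings.*

*Proof.* (i) Let $\mathcal L$ be the set of indices of the $k$ largest scores, before rejection. Given $I=i$, an index $j\ne i$ lies in $\mathcal L$ exactly when $K(y_i,G,y_j)$ holds at most $k$ data points. By Lemma A.1 the matrix $\Pr(j\in\mathcal L\mid I=i)$ is symmetric. Its rows sum to $k$, so $\Pr(j\in\mathcal L)=k/N$.

A draw is accepted when at least $k-1$ points have a larger inner product with $G$ than $y_I$ does. This has probability $(N-k+1)/N$. In that case (1) shows that $\mathcal L$ is the neighbor list of the output. Hence the retrieval probabilities satisfy $\pi_j\le k/(N-k+1)$ and $\sum_j\pi_j=k$.

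The in-degree $d_j$ is $\mathrm{Bin}(N,\pi_j)$. Uniform edge weights and $x\log x\le x^2-x$ give
$$\mathbb E\,\epsilon_k\le\frac1{Nk^2}\sum_j\big(N\pi_j+N^2\pi_j^2\big)-1\le\frac1k+\frac{k-1}{N-k+1}.$$

(ii) Given $I=i$ and $j\neq i$, we have $J=j$ exactly when $s_{y_i,G}(y_j)>0$ and $K(y_i,G,y_j)$ holds just two data points. By Lemma A.1 the stochastic matrix $\Pr(J=j\mid I=i)$ is symmetric, so $J$ is uniform.

Let $j^*$ maximize $\langle G,y_j\rangle$. If $I\ne j^*$, the score of $J$ is at least the positive score of $j^*$, so
$$\langle G,y_J-y_I\rangle\ge\kappa^{-2}\langle G,y_{j^*}-y_I\rangle.$$
If $I=j^*$, both sides vanish. Since $\mathbb E\langle G,y_I\rangle=0$, we obtain $\mathbb E\langle G,y_J\rangle\ge\kappa^{-2}\,\mathbb E\max_j\langle G,y_j\rangle$. □

### A.3 Graph Defect

In this subsection and the next, $N\ge2$, $12\log N\le k\le\sqrt N$, and $\alpha=k/(2N)$. These conditions force $k>100$.

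Let $B(x)$ be a jointly measurable family of sets with $p(B(x))=\alpha$ for $\gamma$-almost every $x$. Let $n_i$ be the number of data points in $B(X_i)$. Given the sources, $n_i\sim\mathrm{Bin}(N,\alpha)$. Call row $i$ *good* if $1\le n_i\le k$. By Chernoff's bound, a row is bad with probability
$$\beta\le e^{-k/2}+e^{-k/6}\le2N^{-2}.$$

Define the plan $T^\circ$ as follows. A good row spreads mass $1/N$ uniformly over the data in $B(X_i)$. A bad row sends it to a single data point, chosen by any rule. Let
$$h(z)=\alpha^{-1}\Pr(z\in B(X_1)),$$
which is a probability density with respect to $p$.

**Lemma A.4.** *We have*
$$\mathbb E\,D_{\rm KL}(T^{\circ\top}\mathbf 1\|\mathbf b)\le\int h\log h\,dp+\frac{8.2}k .$$
*If $V=\mathbb E\|Y\|^2<\infty$ and $m_B(x)$ is the mean of $p(\cdot\mid B(x))$, then*
$$\big|\mathbb E\operatorname{gain}(T^\circ)-(1-\beta)\,\mathbb E\langle X_1,m_B(X_1)\rangle\big|\le\sqrt{2V/N}.$$

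*Proof.* Write $N(T^{\circ\top}\mathbf 1)_j=w_j+w_j'$, where the two terms come from good and bad rows. The log-sum inequality gives
$$D_{\rm KL}(T^{\circ\top}\mathbf 1\|\mathbf b)\le\frac1N\sum_jw_j\log\frac{w_j}{1-\beta}+\frac1N\sum_jw_j'\log\frac{w_j'}\beta .$$
Since $w_j'\le N$, the second term has expectation at most $\beta\log(N/\beta)$.

Let $\mu=N\alpha=k/2$. Condition on $Y_1=z$ and on the sources. If $z\in B(X_i)$, then $n_i$ has the law of $1+n$ with $n\sim\mathrm{Bin}(N-1,\alpha)$. Shifting the binomial index gives
$$\mathbb E\frac{\mathbf 1\{n+1\le k\}}{n+1}=\frac{1-\beta}\mu,\qquad \mathbb E\frac1{(n+1)\cdots(n+r)}\le\mu^{-r}.$$
Also
$$\frac1{(n+1)^2}\le\frac1{(n+1)(n+2)}+\frac3{(n+1)(n+2)(n+3)},$$
so $\mathbb E(n+1)^{-2}\le\mu^{-2}(1+3/\mu)$. By Cauchy–Schwarz, the same bound holds for the conditional mean of $1/(n_in_{i'})$ when both sets contain $z$. Averaging over the independent sources,
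$$\mathbb E[w_1\mid Y_1=z]=(1-\beta)h(z),\qquad \mathbb E[w_1^2\mid Y_1=z]\le\Big(1+\frac3\mu\Big)\Big(\frac{h(z)}\mu+h(z)^2\Big).$$

Where $h(Y_1)=0$ we have $w_1=0$ almost surely. Elsewhere, $\log x\le x-1$ gives
$$w_1\log\frac{w_1}{1-\beta}\le w_1\log h(Y_1)+\frac{w_1^2}{(1-\beta)h(Y_1)}-w_1 .$$
The expected divergence is therefore at most
$$(1-\beta)\int h\log h\,dp+\frac{(1+6/k)(1+2/k)}{1-\beta}-(1-\beta)+\beta\log\frac N\beta .$$
The first claim follows from $\int h\log h\,dp\ge0$, $k>100$, $N\ge k^2$ and $\beta\le2N^{-2}$.

For the second claim, the event that row $i$ is good is independent of $X_i$. Given $X_i$ and $n_i$, the data in $B(X_i)$ have law $p(\cdot\mid B(X_i))$. Good rows thus contribute $(1-\beta)\mathbb E\langle X_1,m_B(X_1)\rangle$. By Cauchy–Schwarz, bad rows contribute at most
$$\Big(\beta\,\mathbb E\sum_j\langle X_1,Y_j\rangle^2\Big)^{1/2}=\sqrt{\beta NV}\le\sqrt{2V/N}$$
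in absolute value. □

**Theorem A.5.** *Every teacher admits a plan $T^\circ\in\mathcal F_k$ with*
$$\mathbb E\,\epsilon_k\le\mathbb E\,D_{\rm KL}(T^{\circ\top}\mathbf 1\|\mathbf b)\le D_{\rm KL}(\hat p\|q_\alpha)+9/k .$$

*Proof.* We may assume $\hat p\ll q_\alpha$. Take $B(x)=\mathcal B_\alpha(\hat T(x))$, which has mass $\alpha$ by Theorem A.2, and send each bad row to the nearest neighbor of its query. If a ball centered at a query holds at most $k$ data points, they are all among its $k$ nearest neighbors. Hence $T^\circ\in\mathcal F_k$.

The kernel $x\mapsto p(\cdot\mid\mathcal B_\alpha(x))$ sends $\hat p$ to $hp$. By (3), it sends $q_\alpha$ to $h_0p$ for some $h_0\le1/(1-\alpha)$. Data processing gives
$$\int h\log h\,dp\le D_{\rm KL}(hp\|h_0p)+\log\frac1{1-\alpha}\le D_{\rm KL}(\hat p\|q_\alpha)+\frac{0.51}k,$$
where we used $\alpha\le1/(2k)$. Apply Lemma A.4. □

### A.4 Transport Gain

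Translating the data and the teacher together changes neither the graph nor expected gains. We therefore assume $\mathbb EY=0$ and $V=\mathbb E\|Y\|^2<\infty$. Put $\Lambda=\sqrt{2\log N}$ and
$$\Gamma=\sup\big\{\mathbb E\langle X,Y\rangle:\ X\sim\gamma,\ Y\sim p,\ \|\mathbb E[X\mid Y]\|\le\Lambda\text{ a.s.}\big\}.$$
We call these couplings *admissible*. Note that $0\le\Gamma\le\Lambda\sqrt V$.

Given $(Y,G)$, draw $Z_a$ from $p(\cdot\mid H_a(Y,G))$. Theorem A.2 says that $Z_a\sim p$. Define
$$D_a=\mathbb E\|Z_a-Y\|,\qquad g_a=\mathbb E\big[\langle G,Z_a-Y\rangle;\ \sigma_a<\infty\big].$$
By (1),
$$\|Z_a-Y\|^2\le2\sigma_a\langle G,Z_a-Y\rangle\quad\text{on }\{\sigma_a<\infty\},\tag{4}$$
so $g_a\ge0$.

Finally, let $\Theta(t)$ be the supremum of $\mathbb E[\|Y\|;E]$ over events $E$ of probability at most $t$. Then $\Theta(t)\le\sqrt{tV}$. For $t\le1$ the supremum is attained by $\{Y\in A\}$, where $A$ is a set of mass $t$ on which the norm is largest.

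**Lemma A.6.** *For every $a\in[\alpha,1)$:*

*(i) $\mathrm{OPT}_N\le\Gamma$;*

*(ii) $g_a\le\Gamma$;*

*(iii) $\mathbb E\|Y\|\le C\Gamma$ and $\sqrt{\log(1/a)}\,\Theta(4a^{1/8})\le C\Gamma$.*

*Proof.* Suppose the law of $X$ is at most $M\gamma$. Jensen's inequality gives $e^{\langle v,\mathbb EX\rangle}\le Me^{\|v\|^2/2}$ for all $v$, so $\|\mathbb EX\|\le\sqrt{2\log M}$. Consequently, any coupling bounded by $N(\gamma\otimes p)$ is admissible.

(i) A uniformly chosen pair of the optimal matching has marginals $\gamma$ and $p$. It falls in a set $A$ with probability at most $\frac1N\sum_{i,j}\Pr((X_i,Y_j)\in A)=N(\gamma\otimes p)(A)$.

(ii) Let $Z'=Z_a$ if $\langle G,Z_a-Y\rangle>0$, and $Z'=Y$ otherwise. Restricted to the first event, the law of $(Y,Z_a)$ has density
$$a^{-1}\Pr\big(s_{y,G}(z)>0,\ p(K(y,G,z))\le a\big)$$
with respect to $p\otimes p$. This density is symmetric by Lemma A.1, so $Z'\sim p$. The law of $(G,Z')$ is at most $(1+1/a)(\gamma\otimes p)$, and $1+1/a\le N$. Hence
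$$\Gamma\ge\mathbb E\langle G,Z'\rangle=\mathbb E\langle G,Z_a-Y\rangle_+\ge g_a .$$

(iii) Let $t\in[1/N,1/4]$, and let $A$ attain $\Theta(t)$. Given $Y=y\in A$, draw $X$ from $\gamma$ conditioned on the half-space of Gaussian mass $t$ in direction $y$. The source measure used in this way is at most $p(A)\gamma/t=\gamma$. Given $Y\notin A$, draw $X$ from the normalized remainder.

On $A$ we have $\mathbb E[X\mid Y]=\nu_tY/\|Y\|$, where $\nu_t$ is the mean of the upper $t$-tail of $N(0,1)$. It satisfies $c\sqrt{\log(1/t)}\le\nu_t\le\Lambda$. Off $A$ the conditional mean is a constant vector, of norm at most $t\nu_t/(1-t)\le\nu_t/3$ because $\mathbb EX=0$. Also $\|\mathbb E[Y;Y\notin A]\|\le\Theta(t)$ because $\mathbb EY=0$. The coupling is thus admissible, and
$$\Gamma\ge\tfrac23\nu_t\Theta(t)\ge c\sqrt{\log(1/t)}\,\Theta(t).$$

Taking $t=1/4$ gives $\mathbb E\|Y\|\le4\Theta(1/4)\le C\Gamma$. If $t=4a^{1/8}\le1/4$, then $1/N\le t\le a^{1/16}$, and the display gives the second claim. Otherwise $\log(1/a)\le8\log16$, and we use $\Theta\le\mathbb E\|Y\|$. □

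The next lemma bounds the noise amplitude at mass $a$ by the size of the tiles at mass $\sqrt a$.

**Lemma A.7.** *Let $a\in(0,1)$ and $\ell=\log(1/a)$. There is a finite $M>0$ such that*
$$\Pr(\sigma_a>M)\le4a^{1/8},\qquad \mathbb E\min(\sigma_a,M)\le16\,D_{\sqrt a}/\sqrt\ell .$$

*Proof.* Let $r(y)>0$ be the least radius with $p(\bar B(y,r(y)))\ge\sqrt a/2$. The corresponding open ball has mass at most $\sqrt a/2$. So, given $(Y,G)$, we have $\|Z_{\sqrt a}-Y\|\ge r(Y)$ with probability at least $1/2$. Setting $W=2r(Y)/\sqrt\ell$, we get
$$0<\mathbb EW\le4D_{\sqrt a}/\sqrt\ell.$$
We claim that for every $\sigma>0$,
$$\Pr(\sigma_a>\sigma)\le\Pr(W>\sigma)+3a^{1/8}.\tag{5}$$

Let $U=Y+\sigma G$, let $\varphi$ be the density of $N(0,\sigma^2I)$, and let $f=p*\varphi$. If $\sigma_a>\sigma$, then $Y\in\mathcal B_a(U)$ by (1). Since every $\mathcal B_a(u)$ has mass at most $a$,
$$\Pr\big(Y\in\mathcal B_a(U),\ \varphi(U-Y)\le2a^{-7/8}f(U)\big)\le2a^{-7/8}\int f(u)\,p(\mathcal B_a(u))\,du\le2a^{1/8}.\tag{6}$$

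Let $v(Y)$ be the mean of $w-Y$ under $p$ conditioned on $\bar B(Y,r(Y))$, so that $\|v(Y)\|\le r(Y)$. Restricting the integral to this ball and applying Jensen's inequality,
$$\frac{f(U)}{\varphi(U-Y)}=\int\exp\Big(\frac{\langle G,w-Y\rangle}\sigma-\frac{\|w-Y\|^2}{2\sigma^2}\Big)dp(w)\ge\frac{\sqrt a}2\exp\Big(\frac{\langle G,v(Y)\rangle}\sigma-\frac{r(Y)^2}{2\sigma^2}\Big).$$

Condition on a value of $Y$ with $W\le\sigma$. Then $r(Y)^2/(2\sigma^2)\le\ell/8$, and $\langle G,v(Y)\rangle/\sigma$ is a centered Gaussian with variance at most $\ell/4$. It is below $-\ell/4$ with probability at most $e^{-\ell/8}=a^{1/8}$. Outside that event the ratio is at least $a^{7/8}/2$. Together with (6), this proves (5).

Take $M=a^{-1/8}\,\mathbb EW$. Markov's inequality and (5) give the first bound. Integrating (5) over $(0,M)$ gives $\mathbb E\min(\sigma_a,M)\le4\,\mathbb EW$, which gives the second. □

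**Lemma A.8.** *With $\delta=\Lambda\alpha^{1/16}\sqrt V$,*
$$\Lambda D_\alpha\le C\sqrt{g_\alpha\Gamma}+4\delta .$$

*Proof.* Put $u_a=\sqrt{\log(1/a)}\,D_a$, and take $M$ from Lemma A.7. On $\{\sigma_a\le M\}$ use (4) and Cauchy–Schwarz. On the complement use that $Y$ and $Z_a$ both have law $p$. This gives
$$D_a\le\sqrt{2g_a\,\mathbb E\min(\sigma_a,M)}+2\Theta(4a^{1/8}).$$
Since $\sqrt{\log(1/a)}\,D_{\sqrt a}=\sqrt2\,u_{\sqrt a}$ and $32\sqrt2<49$, we obtain
$$u_a\le7\sqrt{g_a\,u_{\sqrt a}}+2\sqrt{\log(1/a)}\,\Theta(4a^{1/8}).\tag{7}$$

For $a\in[\alpha,1)$, Lemma A.6 turns (7) into
$$u_a\le7\sqrt{\Gamma u_{\sqrt a}}+C\Gamma\le\tfrac12u_{\sqrt a}+C\Gamma .$$
The function $u_a$ is bounded on $[\alpha,1)$ because $D_a\le2\sqrt V$. Iteration therefore gives $u_a\le C\Gamma$ on this interval.

Insert $u_{\sqrt\alpha}\le C\Gamma$ and $\Theta(t)\le\sqrt{tV}$ into (7) at $a=\alpha$:
$$D_\alpha\le C\sqrt{g_\alpha\Gamma/\log(1/\alpha)}+4\alpha^{1/16}\sqrt V.$$
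Finally, $\alpha\le N^{-1/2}$ implies $\Lambda\le2\sqrt{\log(1/\alpha)}$. □

**Theorem A.9.** *There is a teacher with $\hat T_\#\gamma=q_\alpha$ for which the plan $T^\circ\in\mathcal F_k$ of Theorem A.5 satisfies $\mathbb E\,D_{\rm KL}(T^{\circ\top}\mathbf 1\|\mathbf b)\le9/k$ and*
$$\mathbb E\operatorname{gain}(T^\circ)\ge c\max\{\mathrm{OPT}_N,\ \mathbb E\|Y\|\}-CN^{-1/40}\sqrt V .$$
*In particular, the last term can be absorbed into $c$ whenever $\sqrt V=o(N^{1/40})\,\mathbb E\|Y\|$.*

*Proof.* Let $m(x)$ be the mean of $p(\cdot\mid\mathcal B_\alpha(x))$. Then $\|m\|\le\sqrt{V/\alpha}$ holds $q_\alpha$-almost everywhere. Define
$$\Phi=\sup\{\mathbb E\langle X,m(Q)\rangle:\ X\sim\gamma,\ Q\sim q_\alpha\}\ge0 .$$
Write $Z=Z_\alpha$ and $\Omega=\{\sigma_\alpha<\infty\}$. On $\Omega$ we have $\mathbb E[Z\mid Y,G]=m(Y+\sigma_\alpha G)$. We bound $\Phi$ from below with two couplings.

*The direction as source.* By Theorem A.2, $G$ still has law $\gamma$ given $\Omega$. Conditionally on $\Omega$, the pair $(G,Y+\sigma_\alpha G)$ therefore couples $\gamma$ with $q_\alpha$. Using $\mathbb E\langle G,Y\rangle=0$ and $\mathbb E\langle G,Y\rangle^2=V$,
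$$\Phi\ge(1-\alpha)\Phi\ge\mathbb E[\langle G,Z\rangle;\Omega]=g_\alpha-\mathbb E[\langle G,Y\rangle;\Omega^c]\ge g_\alpha-\sqrt{\alpha V}\ge g_\alpha-\delta.\tag{8}$$

*A partner of the anchor as source.* Take an admissible pair $(X,Y)$, with $X$ conditionally independent of $(G,Z)$ given $Y$, and put $\xi=\mathbb E[X\mid Y]$. Let $Q=Y+\sigma_\alpha G$ on $\Omega$, and let $Q$ be an independent draw from $q_\alpha$ on $\Omega^c$. Then $Q\sim q_\alpha$, and
$$\mathbb E\langle X,m(Q)\rangle=\mathbb E\langle\xi,Z\rangle-\mathbb E[\langle\xi,Z\rangle;\Omega^c]+\big\langle\mathbb E[\xi;\Omega^c],\ \mathbb E[Z\mid\Omega]\big\rangle .$$
Since $\|\xi\|\le\Lambda$, the first term is at least $\mathbb E\langle X,Y\rangle-\Lambda D_\alpha$. Since $Z\sim p$, each of the other two is at most $\Lambda\sqrt{\alpha V}\le\delta$ in absolute value. Taking the supremum over admissible pairs,
$$\Gamma\le\Phi+\Lambda D_\alpha+2\delta.\tag{9}$$

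Combining (8), (9) and Lemma A.8,
$$\Gamma\le\Phi+C\sqrt{(\Phi+\delta)\Gamma}+6\delta\le\tfrac12\Gamma+C(\Phi+\delta).$$
Hence $\Phi\ge c\Gamma-\delta$.

*A deterministic teacher.* Take a coupling $(X,Q)$ whose value is within $\delta/2$ of $\Phi$. Partition $\mathbb R^d$ into cubes of diameter $\varepsilon$. On each cube, choose a Borel map that sends the conditional law of $X$, which is atomless, to the law of $Q$ given that $X$ lies in the cube. These maps define $\hat T$ with $\hat T_\#\gamma=q_\alpha$. Comparing $X$ with the center of its cube shows that
$$\big|\mathbb E\langle X,m(\hat T(X))\rangle-\mathbb E\langle X,m(Q)\rangle\big|\le2\varepsilon\sqrt{V/\alpha}.$$
For small $\varepsilon$ we get $\mathbb E\langle X,m(\hat T(X))\rangle\ge c\Gamma-2\delta$.

Since $\alpha\le N^{-1/2}$, we have $\delta\le CN^{-1/40}\sqrt V$. Lemma A.4, Theorem A.5 and Lemma A.6(i),(iii) complete the proof. □

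**Remark A.10.** Let $T^k$ minimize the MASS objective with inner-product cost,
$$-2\operatorname{gain}(T)+\tau D_{\rm KL}(T^\top\mathbf 1\|\mathbf b)-\eta H(T),$$
over $\mathcal F_k$. The entropy $H$ lies between $\log N$ and $\log(Nk)$ on $\mathcal F_k$. For the teacher of Theorem A.9, comparison with $T^\circ$ therefore gives
$$\mathbb E\operatorname{gain}(T^k)\ge\mathbb E\operatorname{gain}(T^\circ)-\frac{9\tau}{2k}-\frac\eta2\log k .$$

### A.5 Lower Bounds for Accurate Teachers

In this subsection $N\to\infty$ and $\log N=o(d)$. "With high probability" means with probability tending to one. Write $Q_i=\hat T(X_i)$.

**Theorem A.11.** *Let $p=\frac12N(0,I_d)+\frac12N(0,4I_d)$, and suppose $W_2(\hat p,p)\le d/(40\sqrt{\log N})$. With high probability, $\epsilon_k\ge1/4$ for all $k\le N/3$.*

*Proof.* Let $R=d/(10\sqrt{\log N})$. The triangle inequality gives
$$(\mathbb E\|Q_1\|^2)^{1/2}\le R/4+\sqrt{5d/2}=(1/4+o(1))R,$$
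so $\Pr(\|Q_1\|>R)\le1/16+o(1)$. Call a data point *narrow* or *wide* according to its component. With high probability all of the following hold.

- At most $N/10$ queries have norm greater than $R$.
- Each component contains at least $0.49N$ data points.
- Every narrow point has $\|y\|^2\le1.5d$, and every wide point has $\|y\|^2\ge3.5d$.
- $|\langle Q_i,Y_j\rangle|<d/2$ whenever $\|Q_i\|\le R$. Each pair violates this with probability at most $2e^{-d^2/(32R^2)}\le2N^{-3}$.

For a query $x$ of norm at most $R$, the quantity $\|y\|^2-2\langle x,y\rangle$ is then below $2.5d$ at every narrow point and above $2.5d$ at every wide point. Such a query has only narrow neighbors. Every plan in $\mathcal F_k$ thus gives the wide points mass at most $0.1$, whereas $\mathbf b$ gives them at least $0.49$. Pinsker's inequality yields $\epsilon_k\ge2(0.39)^2>1/4$. □

**Theorem A.12.** *Fix $\lambda>0$ and $\theta\in(0,1)$. Let $p=N(0,I_d)$, $\hat p=N(0,\lambda^2I_d)$, $k=\lceil N^\theta\rceil$ and $\theta_*=1/(1+2\lambda^2)$. If $\theta<\theta_*$, the fraction of data reached by $\mathcal G_k$ tends to $0$ and $\epsilon_k\to\infty$, in probability. If $\theta>\theta_*$, then $\epsilon_k\to0$ in probability.*

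*Proof.* Put $\omega=\sqrt{d\log N}$ and $F_x(y)=2\langle x,y\rangle-\|y\|^2+d$. The nearest neighbors of $x$ are the points with the largest $F_x$. With high probability, $\|Q_i\|=(\lambda+o(1))\sqrt d$ uniformly in $i$. For such $x$ and $t=o(1)$, a Gaussian integral gives
$$\log\mathbb Ee^{tF_x(Y)}=td-\frac d2\log(1+2t)+\frac{2t^2\|x\|^2}{1+2t}=(1+o(1))\frac{t^2d}{\theta_*}.$$
Apply the Gärtner–Ellis theorem to $F_x(Y)/\omega$ at speed $\log N$. For each fixed $v>0$, uniformly over these $x$,
$$N\,p(F_x\ge v\omega)=N^{1-v^2\theta_*/4+o(1)}.\tag{10}$$
The exponent equals $\theta_*$ at $v_0=2\sqrt2\lambda$. For a small fixed $\zeta>0$, let $A=\{y:|\|y\|^2-d|\le\zeta\omega\}$. Chebyshev's inequality gives $p(A)\to1$.

*Case $\theta<\theta_*$.* For small $\zeta$, (10) and Chernoff's bound show that, with high probability, every query has more than $k$ data points with $F_{Q_i}\ge(v_0+2\zeta)\omega$. An edge from $i$ to a point $Y_j\in A$ then requires $2\langle Q_i,Y_j\rangle\ge(v_0+\zeta)\omega$. Given a query of the above norm, this has probability at most
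$$N^{-(1+\zeta/v_0)^2+o(1)}=o(1/N).$$
Summing over $i$ and $j$ and using Markov's inequality, only $o(N)$ points of $A$ are reached, with high probability. There are also only $o(N)$ data points outside $A$. The claim follows from the coverage bound in Section 2.1.

*Case $\theta>\theta_*$.* For small $\zeta$, (10) and Chernoff's bound show that, with high probability, every pair with $F_{Q_i}(Y_j)\ge(v_0-2\zeta)\omega$ is an edge. Let $k'=\lceil12\log N\rceil$ and
$$B(X_i)=\big\{y\in A:\ \cos\angle(Q_i,y)\ge b/\sqrt d\big\},$$
where $b>0$ is chosen so that this set has mass $k'/(2N)$. The radius and direction of $Y$ are independent, so for each fixed $\varepsilon>0$,
$$\frac{k'}{2Np(A)}\ge\Pr\big(N(0,1)\ge(1+\varepsilon)b\big)-\Pr\big(\|Y\|>(1+\varepsilon)\sqrt d\big).$$
The last probability is $o(1/N)$, and hence $b\ge(1-o(1))\sqrt{2\log N}$. It follows that $F_{Q_i}\ge(v_0-\zeta-o(1))\omega$ on $B(X_i)$.

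Apply Lemma A.4 to these sets, with $k'$ in place of $k$. Rotational invariance gives $h=\mathbf 1_A/p(A)$, so the expected divergence of $T^\circ$ is at most $\log(1/p(A))+8.2/k'\to0$. With high probability no row is bad and every pair used is an edge, so $T^\circ\in\mathcal F_k$. Therefore $\epsilon_k\to0$ in probability. □
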